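# Fat Cats: Validator Concentration in Single-Block Blockchain Reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart contracts pay *publishers* for *reports*, and *validators* choose which reports reach the chain. The Prrr protocol of Chen, Ke, Deng and Eyal resists bribery with only two reports on chain, but its analysis takes the reports as given. We ask who generates them when entry is free, all reports cost the same, and validators may also publish.

We study pure, bribe-free equilibria of protocols that settle in one block, treat reports alike ex ante, and pay an expected reward per report that strictly decreases to zero as reports are added. Under Prrr, a validator who produces a fraction $\alpha$ of the blocks generates $\alpha N$ of the $N$ reports, up to an additive constant. With one such validator, no bribery-proof protocol does better.

Still with one such validator, we then require only that every sufficiently small cost admit a bribe-free equilibrium open to independent publishers. Improving on Prrr requires rewarding at least $\alpha N$ reports on chain, for infinitely many $N$. Even with unlimited block space, the validator's share, in the limit superior as the cost vanishes, is at least $\alpha/e$. The constant $1/e$ is optimal. We also find the exact optimum for a fixed prize and for every prize growing as a sublinear power of $N$.

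## 1. Introduction

Rollups, bridges and lending contracts act only after someone submits a report. Chen, Ke, Deng and Eyal [1] identify a trade-off in procuring such reports: a few designated publishers are a point of failure, whereas open competition congests the chain. Their protocol, Prrr, gives each report a random value. The validator earns the second-highest value, and the owner of the best report earns the gap between the top two. They prove that bribery, collusion and Sybil identities do not pay once the reports exist.

Whether a contract depends on a few parties is decided earlier, when participants choose how many reports to generate. At that stage validators have a motive that others lack. An additional report dilutes all publishers, but it raises the second-highest value, which is the validator's fee. We ask how much of the market this gives to validators, and whether another reward rule could prevent it.

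Earlier work (§2) studies concentration in mining and block building, and bribery in on-chain mechanisms. We connect the two by adding costly generation and free entry to the reporting problem (§3). All participants have the same cost per report. We consider protocols that settle in one block, are anonymous, and dilute the reward per report to zero. Our solution concept is a pure equilibrium without bribes.

We first show that resistance to bribery itself causes concentration (§4). Whatever a new report takes from the other publishers must be passed to the validator, or they would pay her to drop it. Hence, under any bribery-proof protocol, if an independent publisher is active, each validator with block share $\alpha_i$ generates at least $\alpha_iN-1$ of the $N$ reports. Prrr meets this bound up to an additive constant.

A designer might reply that bribes need only be unprofitable in equilibrium. We study this relaxation with one large validator (§5), for protocols that stay open to independent publishers at all sufficiently small costs. It gains nothing if the protocol rewards fewer than $\alpha N$ reports. Without that restriction, the validator's share $\sigma$, measured at the worst small costs, still satisfies
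$$\sigma e^{1-\sigma}\ge\alpha .$$
Thus $\sigma\ge\alpha/e$, and $\sigma=1$ for a sole sequencer. The reason is that a steep fee encourages the validator to generate reports, while a flat fee lets her cheaply replace everyone else's reports with her own.

Finally, we give protocols that balance these two forces (§6). They put all reports on chain and approach the optimum for each total prize $N^a$ with $0\le a<1$. Table 1 compares the bounds.

| Block share $\alpha$ | Prrr (optimal if efficient) | Optimum for a fixed prize | Bound for all open protocols |
|---|---|---|---|
| 1/10 | 0.100 | 0.051 | 0.038 |
| 1/3 | 0.333 | 0.193 | 0.141 |
| 1/2 | 0.500 | 0.323 | 0.232 |

*Table 1. Report share $\sigma$ of a single large validator (rounded).*

Our contributions in this model are: (1) the equilibrium report shares under Prrr; (2) a matching bound for all bribery-proof protocols; (3) the same bound for all efficient open protocols; (4) a tight $1/e$ bound for all open protocols; and (5) optimal protocols for fixed and power-law prizes.

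## 2. Related Work

The closest work is Prrr [1]. Its impossibility theorem concerns symmetric rewards, and its notion of decentralization asks for positive revenue before generation costs. Our bounds also cover randomized asymmetric rewards, and they concern market shares. They are consistent with the theorems of [1], which fix each publisher's reports. That Prrr is bribery-proof is essentially the publisher–validator collusion lemma of [1].

Arnosti and Weinberg [2] show that cost differences concentrate mining. Bahrani, Garimidi and Roughgarden [3] and Li, Wang and Cartlidge [4] analyze concentration in contests for block production. Pai and Resnick [5] identify auction and latency advantages of integrated builders. Our participants have equal costs and information when they generate reports, and our bounds range over reward rules.

Fox, Pai and Resnick [6] study bribing a proposer to censor rival bids. Mouallem et al. [7] maximize the cost of suppressing alerts. Bahrani, Neuder and Weinberg [8] optimize proof procurement against Byzantine provers. To our knowledge, no earlier work bounds the concentration that resistance to bribery forces.

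We borrow two ideas. The first is that a briber and a decision maker maximize their joint payoff. It comes from menu auctions [9] and underlies side-contract-proofness in fee mechanisms [10]. The second is that a producer with an offsetting position behaves competitively, as in Farrell [11] and Allaz and Vila [12]. Lemma 1 is a discrete Cournot condition of that kind.

## 3. The Reporting Problem with Entry

We describe the participants (§3.1), the protocols (§3.2), the game (§3.3) and the goal (§3.4).

### 3.1. Participants

There are $m\ge1$ *large validators*. Validator $i$ produces the block with probability $\alpha_i>0$, where $\sum_i\alpha_i\le1$. With the remaining probability, the block is produced by a *small validator*, who generates no reports. There are also infinitely many *independent publishers*, for whom $\alpha_i=0$.

Large validators and independent publishers can generate any number of reports, at cost $c>0$ each. A participant is *active* if she generates at least one. Everyone is risk neutral.

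### 3.2. Reporting Protocol

A block $B$ is a vector of distinct reports. Given $B$ and the randomness $S$, the contract pays a fee $f(B)$ to the validator and a reward $r_y(B)\ge0$ to the owner of each report $y\in B$. Excluded reports earn nothing, and the empty block pays nothing. We suppress $S$, which includes any random oracle, and write $r_T=\sum_{y\in T}r_y$. All payments have finite expectations. Settlement takes one block, which corresponds to a one-step publication window in [1].

For each set $A$ of available reports, the protocol prescribes a block $B(A)$. This block maximizes the fee, so an unbribed small validator is willing to produce it. We assume two properties throughout.

**Property 1 (Anonymity).** Renaming reports does not change the joint distribution of the payments and the prescribed blocks.

Realized rewards may still be asymmetric, as in Prrr. For $|A|=N$ and $y\in A$, define
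$$v(N)=E[f(B(A))],\qquad \rho(N)=E[r_y(B(A))],\qquad R(N)=N\rho(N).$$
We call $R$ the *prize*. The expected fee $v$ is nondecreasing, since $B(A)$ maximizes the fee.

**Property 2 (Dilution).** $\rho(N)$ strictly decreases to zero.

Any constant positive prize satisfies this property. For $N\ge1$, let
$$\delta(N)=\rho(N)-\rho(N+1),\qquad \theta(N)=\frac{v(N+1)-v(N)}{N\delta(N)} .$$
A new report costs the existing reports $N\delta(N)$ in total. The *pass-through* $\theta(N)$ is the rise in the fee per unit of this loss.

### 3.3. Game

First, participants simultaneously choose how many reports to generate, which to publish, and a non-negative bribe function. A bribe may depend on the validator, the block and $S$.

Next, the validator and $S$ are drawn independently. The validator forms a block from the published reports and her own. She maximizes the sum of her fee, her own rewards and her bribes. She chooses the prescribed block whenever it is a maximizer.

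An *honest equilibrium* is a pure Nash equilibrium with finitely many reports in which all reports are published, no bribes are offered, and the prescribed block is produced almost surely. If participant $i$ generates $n_i$ of the $N$ reports, her utility is
$$\alpha_i v(N)+n_i(\rho(N)-c). \tag{1}$$

### 3.4. Goal

We want honest equilibria in which validators generate a small share of the reports. We consider two incentive requirements.

**Definition 1 (Bribery-Proofness).** A protocol is *bribery-proof* if, for all $T\subseteq A$, the block $B(A)$ almost surely maximizes $f+r_T$ among blocks formed from $A$.

This is necessary if, as in [1], bribes must be unprofitable however the reports are owned:

**Observation 1.** Suppose $A$ is published, no bribes are offered, and validators own no reports. If $B(A)$ fails to maximize $f+r_T$ with positive probability, then an independent publisher who owns exactly $T$ has a profitable bribe.

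Indeed, for a maximizing block she can offer the validator the lost fee plus half of their joint gain.

The second requirement concerns only the equilibria that arise.

**Definition 2 (Openness).** An honest equilibrium is *open* if at least two independent publishers are active and $\rho(N+1)\le c$. A protocol is *open* if it has an open equilibrium at every sufficiently small $c$.

The inequality says that no profitable entrant is kept out by the prospect of censorship. One contract must serve all small costs, as it must when the designer does not know $c$.

**Definition 3 (Concentration).** For $m=1$, the *concentration* of an open protocol is
$$\sigma=\limsup_{c\to0}\ \min\{n_1/N:\text{ open equilibria at cost }c\}.$$

The designer thus gets her preferred equilibrium at each cost.

## 4. Concentration under Bribery-Proof Design

We relate both report shares and bribery to the pass-through (§4.1), and then apply the result to Prrr (§4.2).

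### 4.1. Pass-Through

**Lemma 1.** Consider an honest equilibrium with $N\ge1$ reports and a participant $i$. Suppose that the protocol is bribery-proof, or that $i$ is the only large validator. Then
$$n_i\ \ge\ \alpha_i\theta(N)N+\frac{\rho(N+1)-c}{\delta(N)} . \tag{2}$$
If an independent publisher is active, then $n_i\ge\alpha_i\theta(N)N-1$.

*Proof.* Let $i$ generate and publish one more report. Under either assumption, every other validator still produces the prescribed block, and $i$ can do so too. By (1), her gain is at least
$$\alpha_i\theta(N)N\delta(N)-n_i\delta(N)+\rho(N+1)-c .$$
This cannot be positive, which gives (2). An active independent publisher could quit, so her presence implies $c\le\rho(N)$. The last term of (2) is then at least $-1$. ∎

**Lemma 2.** Let $|A|=N+1$. Suppose $B(A)$ almost surely maximizes $f+r_T$ for some fixed $T\subset A$ of size $k$, where $1\le k\le N$. Suppose the prescribed block on $N$ reports almost surely gives positive rewards to at most $C$ reports. Then $\theta(N)\ge\min\{1,k/C\}$.

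Intuitively, dropping a report must cost the validator at least what any $k$ other reports gain.

*Proof.* By anonymity, the hypothesis holds almost surely for all $k$-subsets of $A$ at once. Fix $z\in A$, let $A'=A\setminus\{z\}$, and put
$$D=f(B(A))-f(B(A')),\qquad d_y=r_y(B(A'))-r_y(B(A))\quad(y\in A').$$
Then $D\ge0$, and $D$ is at least the sum of the $k$ largest $d_y$. At most $C$ of the $d_y$ are positive.

If the $k$ largest include all positive terms, their sum is at least $\sum_y d_y$. Otherwise, their sum is at least $k/C$ times the sum of the positive terms. In both cases, using $D\ge0$,
$$D\ge\min\{1,k/C\}\sum_{y\in A'}d_y .$$
Take expectations, noting that $E[D]=v(N+1)-v(N)$ and $E[\sum_yd_y]=N\delta(N)$. ∎

**Theorem 1.** In every honest equilibrium of a bribery-proof protocol, either no independent publisher is active, or every large validator generates at least $\alpha_iN-1$ reports. In particular, if $\sum_i\alpha_i=1$, independent publishers generate at most $m$ reports in total.

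*Proof.* Lemma 2 with $k=C=N$ gives $\theta(N)\ge1$. Apply Lemma 1, and sum over the validators for the last claim. ∎

*Note.* The bound is stable under small cost differences, since (2) holds with each participant's own cost. Take $R\equiv1$ and an active independent publisher with cost $c$, so that $c\le1/N$. Then (2) gives $n_i\ge(\alpha_i-\varepsilon)N-1-\varepsilon$ for a validator with cost $(1+\varepsilon)c$.

### 4.2. Prrr

In Prrr, reports have independent values with a common distribution $F$ on $[r_{\min},\infty)$, where $r_{\min}>0$. We take $F$ non-constant with finite mean. Let $X_{(1)}\ge X_{(2)}$ be the two highest available values, with $X_{(2)}=r_{\min}$ if there is only one report.

The prescribed block pays the fee $X_{(2)}$ and gives $X_{(1)}-X_{(2)}$ to the best report. In any other block, the fee is at most $X_{(2)}$, only the first report is rewarded, and the total payment is at most that report's value [1, Algorithm 3].

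Prrr is therefore bribery-proof. If $T$ contains the best report, the prescribed block gives $f+r_T=X_{(1)}$, the largest possible total. Otherwise it gives $X_{(2)}$, which bounds both the fee and every value in $T$.

**Theorem 2.** In every honest equilibrium of Prrr, $\rho(N+1)\le c$, each independent publisher generates at most two reports, and each large validator satisfies
$$|n_i-\alpha_iN|\le2m .$$
With the logarithmic value function of [1], an honest equilibrium exists for every sufficiently small $c$.

Intuitively, Prrr passes through exactly the loss that a report causes. A validator bears a fraction $n_i/N$ of this loss and recovers a fraction $\alpha_i$. She expands until the two agree.

*Proof.* Integrating tail probabilities over $[r_{\min},\infty)$ gives
$$\rho(N)=\int(1-F)F^{N-1},\qquad v(N)=r_{\min}+\int\left[1-F^N-N(1-F)F^{N-1}\right].$$
Hence $\rho(N)\to0$, and $\delta(N)=\int(1-F)^2F^{N-1}$ is positive and nonincreasing. Also $v(N+1)-v(N)=N\delta(N)$, so $\theta\equiv1$.

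An inactive publisher could earn $\rho(N+1)-c$, so $\rho(N+1)\le c$. The remaining bounds are trivial for $N\le1$. For $N\ge2$, an active participant $j$ does not gain by generating one report fewer, so
$$n_j-1\le\alpha_j(N-1)+\frac{\rho(N)-c}{\delta(N-1)}\le\alpha_j(N-1)+\frac{\delta(N)}{\delta(N-1)} .$$
Thus $n_j\le\alpha_jN+2$ for every participant.

If an independent publisher is active, Theorem 1 gives the lower bound. Otherwise,
$$n_i=N-\sum_{j\ne i}n_j\ge\alpha_iN-2(m-1).$$
Appendix A proves existence. ∎

For $m=1$ and $\alpha_1<1$, logarithmic Prrr is thus open and has concentration exactly $\alpha_1$.

## 5. Impossibility under Open Design

From here on there is one large validator, with block share $\alpha$, and we do not assume bribery-proofness. We treat efficient protocols (§5.1) and then arbitrary ones (§5.2). Write $\bar\theta=\limsup_N\theta(N)$.

**Observation 2.** For an open protocol and all large $N$, every cost in $I_N=(\rho(N+1),\rho(N))$ admits an open equilibrium, and each such equilibrium has exactly $N$ reports. Consequently, $\sigma\ge\alpha\bar\theta$.

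Indeed, an open equilibrium with $N'$ reports has $\rho(N'+1)\le c\le\rho(N')$. The last claim follows from Lemma 1.

### 5.1. Efficient Protocols

**Theorem 3.** Suppose a protocol is open and, for all large $N$, its prescribed block on $N$ reports almost surely rewards at most $C(N)<\alpha N$ reports. Then, for all sufficiently small $c$, every open equilibrium has $n_1\ge\alpha N-1$.

This covers every open protocol that is $C$-efficient in the sense of [1], for any constant $C$.

Intuitively, deterring even a one-report briber needs some pass-through. That makes the validator generate several reports. She is then a more dangerous censor, so more pass-through is needed, and this continues until $\theta\ge1$.

*Proof.* For large $N$, take open equilibria at costs in $I_N$ that decrease to $\rho(N+1)$. Along a subsequence, the validator generates the same number $k_N$ of reports. Passing to the limit in (2) gives
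$$k_N\ge\alpha\theta(N)N. \tag{3}$$

Consider one of the chosen equilibria with $N+1$ reports. If $k_{N+1}\ge1$, let $T$ be the validator's reports. The prescribed block almost surely maximizes $f+r_T$, because she produces it when drawn. If $k_{N+1}=0$, let $T$ be the reports of an active independent publisher. The same conclusion then follows from Observation 1.

In both cases $|T|\le N$, since two independent publishers are active. Lemma 2 gives
$$\theta(N)\ge\min\left\{1,\frac{\max\{1,k_{N+1}\}}{C(N)}\right\}. \tag{4}$$

Suppose $\theta(N)<1$ for some large $N$. Then (3) and (4) imply
$$k_N\ge\frac{\alpha N}{C(N)}\max\{1,k_{N+1}\}>k_{N+1}.$$
Inequality (4) also implies $k_{N+1}<C(N)<\alpha N$, so (3) gives $\theta(N+1)<1$. By induction, $k_N>k_{N+1}>\cdots$ is an infinite decreasing sequence of non-negative integers, which is impossible.

Hence $\theta(N)\ge1$ for all large $N$. Open equilibria at small costs have large $N$, so Lemma 1 completes the proof. ∎

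### 5.2. Arbitrary Protocols

When many reports are rewarded, we use a different deviation. In a *takeover*, the validator generates a batch of reports and has all other reports excluded.

**Lemma 3.** For an open protocol and every large $N$, there is an integer $k\in[0,N]$ with $k\ge\alpha\theta(N)N-1$ such that, for all $n\ge1$,
$$n\,(\rho(n)-\rho(N))\le\alpha\,[v(N)-v(n)]+(1-\alpha)\,[v(N-k+n)-v(n)]. \tag{5}$$

*Proof.* Take open equilibria at costs in $I_N$ that increase to $\rho(N)$, along which the validator generates the same number $k$ of reports. Lemma 1 gives the bound on $k$.

Let her instead generate and publish a set $T$ of $n$ reports, and let $A$ be the resulting set of $N-k+n$ reports. If she is drawn, she can produce $B(T)$. To a small validator she offers $f(B(A))-f(B(T))+\varepsilon$ for $B(T)$, which makes this block the unique best response. As $\varepsilon\to0$, the utility she secures tends to
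$$R(n)+v(n)-(1-\alpha)v(N-k+n)-cn .$$
This is at most her equilibrium utility $\alpha v(N)+k(\rho(N)-c)$. Let $c\to\rho(N)$. ∎

**Theorem 4.** Every open protocol satisfies $\sigma e^{1-\sigma}\ge\alpha$. In particular, $\sigma\ge\alpha/e$, and $\sigma=1$ if $\alpha=1$.

The difficulty is that $\rho$ may be very irregular, so we cannot identify a market size at which a takeover pays. We instead average (5) over all large sizes with weights $N^{-2}$, which removes the dependence on $\rho$.

*Proof.* Fix $x\in(0,1)$. We claim that
$$\bar\theta\,(1-\alpha x)\ge x\ln(1/x). \tag{6}$$
Suppose not, and choose $\theta$ with $\bar\theta<\theta<x\ln(1/x)/(1-\alpha x)$.

**(i) One market size.** For large $t$, we have $v(t+1)-v(t)\le\theta t\delta(t)$. Apply (5) with $n=\lceil xN\rceil$, and use $v(N-k+n)\le v(N+n)$. For large $N$,
$$xN\sum_{xN\le t<N}\delta(t)\ \le\ \theta\sum_{xN\le t<N}t\delta(t)+(1-\alpha)\theta\sum_{N\le t<(1+x)N}t\delta(t).$$
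Dividing by $N^2$, we obtain
$$\sum_t w(N,t)\,\delta(t)\le0, \tag{7}$$
where
$$w(N,t)=\begin{cases}-(1-\alpha)\theta t/N^2&\text{if } t/(1+x)<N\le t,\\ (xN-\theta t)/N^2&\text{if } t<N\le t/x,\\ 0&\text{otherwise.}\end{cases}$$

**(ii) The coefficient of $\delta(t)$.** As $t\to\infty$, the Riemann sums $\sum_Nw(N,t)$ converge to
$$\int_1^{1/x}\Big(\frac xu-\frac\theta{u^2}\Big)du-(1-\alpha)\theta\int_{1/(1+x)}^1\frac{du}{u^2}=x\ln\frac1x-\theta(1-\alpha x)>0 .$$
Similarly, $\sum_N|w(N,t)|$ is bounded in $t$.

Fix $t$ large enough that the full sum is positive. As $N$ runs from $1$ to $\lfloor t/x\rfloor$, the terms $w(N,t)$ are first non-positive and then positive. A tail of this sequence therefore either omits only non-positive terms or contains only positive terms. So $\sum_{N\ge X}w(N,t)>0$ for every integer $X\le t/x$. For $X>t/x$ the tail is zero, whatever the size of $t$.

**(iii) Summation.** Choose $X$ so large that (7) holds for $N\ge X$ and part (ii) applies to all $t\ge xX$. Sum (7) over $N\ge X$. The double series converges absolutely, because $\sum_t\delta(t)=\rho(1)$. Exchanging the sums gives
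$$\sum_{t\ge xX}\delta(t)\sum_{N\ge X}w(N,t)\le0 .$$
Every term of the outer sum is positive. This contradiction proves (6).

**(iv) Conclusion.** Since $\sigma\ge\alpha\bar\theta$, inequality (6) gives $\sigma\ge\alpha x(\ln(1/x)+\sigma)$. If $\sigma<1$, take $x=e^{\sigma-1}$ to obtain $\sigma\ge\alpha e^{\sigma-1}$. If $\sigma=1$, the claim is immediate. ∎

## 6. Equal Split with a Damped Fee

We define a family of protocols (§6.1), construct their equilibria (§6.2), and show that they are optimal (§6.3). Fix $0<\alpha<1$ and $0\le a<1$.

### 6.1. The Protocol

For a reward schedule $\rho$, let
$$\Psi(n)=\sum_{t=1}^{n-1}t\delta(t)=\sum_{t=1}^n\rho(t)-R(n).$$
This is the fee, up to a constant, under full pass-through.

The protocol $\mathrm{Split}(a,\theta)$ prescribes including every available report. A block with $n\ge1$ reports pays $\rho(n)=n^{a-1}$ to each of them and pays the fee $v(n)=1+\theta\Psi(n)$. Its prize is $n^a$ and its pass-through is the constant $\theta$.

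To choose $\theta$, put $L(u)=(1-a)\int_1^u z^{a-1}dz$. For $a=0$ this is $\ln u$. Whenever $R(n)/n^a\to1$, the second formula for $\Psi$ gives
$$\frac{\Psi(n)-\Psi(N)}{N^a}=L(n/N)+o(1) \tag{8}$$
as $N\to\infty$, uniformly for $n/N$ in compact subsets of $(0,\infty)$. The normalized gain from a takeover with $xN$ reports will be
$$g_\theta(x)=x^a-x+\theta L(x)-(1-\alpha)\,\theta\,L(1-\alpha\theta+x).$$

**Lemma 4.** There is a unique $\theta^*=\theta^*(a,\alpha)\in(0,1)$ such that $\max_{0<x\le1}g_\theta(x)$ is positive for $0<\theta<\theta^*$ and negative for $\theta^*<\theta\le1$.

The proof is in Appendix B.

### 6.2. Equilibrium

**Theorem 5.** For $\theta^*<\theta<1$, the protocol $\mathrm{Split}(a,\theta)$ is open and has concentration $\alpha\theta$.

We first show that a censor does best by excluding all rivals or none. We then rule out changes in quantity and takeovers, and bound every other deviation in terms of these.

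*Proof.* Let $s=\alpha\theta$. Given a small $c$, choose $N$ with $\rho(N+1)<c\le\rho(N)$, and put
$$\tau=\frac{c-\rho(N+1)}{\delta(N)}\in(0,1],\qquad k=\lceil sN-\tau\rceil,\qquad M=N-k .$$
The validator generates $k$ reports, and $M$ independent publishers generate one each. Both $k$ and $M$ tend to infinity as $c\to0$. It suffices to show that this is an honest equilibrium. It is then open, $k/N\to s$, and Observation 2 gives $\sigma=s$.

**(i) Censorship.** Suppose a group owns $h\ge1$ of $K$ available reports. In a block of $b\ge1$ reports, the fee plus the group's rewards is at most $v(b)+\min\{h,b\}\rho(b)$. This increases up to $b=h$. From there its increments are $(\theta b-h)\delta(b)$, which can change sign only from negative to positive. Its maximum is therefore
$$\max\{v(K)+h\rho(K),\ v(h)+R(h)\}. \tag{9}$$

**(ii) Changes in quantity.** Let $U(n)=\alpha v(M+n)+n(\rho(M+n)-c)$. With $K=M+n$,
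$$\frac{U(n+1)-U(n)}{\delta(K)}=(sK-n)+\frac{\rho(K+1)-c}{\delta(K)} .$$
Here $sK-n$ decreases in $n$, the function $\delta$ is decreasing, and $\delta(K+1)/\delta(K)\to1$.

For $n\ge k$, the first term is at most $\tau$ and the second is at most $-\tau$.

For $n<k$, the first term exceeds $\tau-s$. Since $M\le K<N$ and $M$ is large,
$$\rho(K+1)-c\ge(1-\tau)\delta(K+1)\ge(1-\tau)s\,\delta(K).$$
The sum of the two terms is thus at least $\tau(1-s)>0$. Hence $k$ maximizes $U$. Note also that $U(k)\ge\alpha v(N)$.

**(iii) Takeovers.** Let $Y(n)=R(n)+v(n)-(1-\alpha)v(M+n)-cn$. We claim that, for some $\eta>0$ and all small $c$,
$$Y(n)\le\alpha v(N)-\eta N^a\quad\text{for all }n\ge1. \tag{10}$$

For $n\le\varepsilon N$, monotonicity of $R$ and $v$ and (8) give
$$Y(n)-\alpha v(N)\le R(n)+v(n)-v(M)\le N^a\big(\varepsilon^a+\theta L(\varepsilon)-\theta L(1-s)+o(1)\big).$$
Fix $\varepsilon>0$ so small that $\varepsilon^a+\theta L(\varepsilon)-\theta L(1-s)<0$. This is possible for $a=0$ because $L(\varepsilon)\to-\infty$, and for $a>0$ because $\varepsilon^a\to0$ and $L$ is strictly increasing.

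For $\varepsilon N\le n\le N$, equation (8) gives $Y(n)-\alpha v(N)=N^a(g_\theta(n/N)+o(1))$ uniformly. The maximum of $g_\theta$ is negative by Lemma 4.

For $n\ge N$, the function $Y$ decreases, since
$$Y(n+1)-Y(n)\le\rho(n+1)-c-(1-\theta)n\delta(n)<0.$$
This proves (10).

**(iv) The validator's deviations.** Suppose she generates $n$ reports, publishes $n'\le n$, and offers any bribes. Let $J(h)$ be the value of (9) at $K=M+h$, and let $J(0)=v(M)$.

When drawn, she receives at most $J(n)$. Otherwise the small validator can secure $v(M+n')$, leaving her at most $J(n')-v(M+n')$. For $h\ge1$,
$$J(h)-v(M+h)=\max\{h\rho(M+h),\ R(h)+v(h)-v(M+h)\}.$$
The first entry is positive and increasing in $h$. For the second, note that
$$h\delta(h)=(1-a)\int_0^1h(h+z)^{a-2}dz$$
is positive and decreases to zero for $h\ge1/(1-a)$. For large $M$, it follows that $(M+h)\delta(M+h)\le h\delta(h)$ for all $h\ge1$, so the second entry is nondecreasing.

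We may therefore replace $n'$ by $n$. Her utility is at most $U(0)$ if $n=0$, and otherwise at most
$$J(n)-(1-\alpha)v(M+n)-cn=\max\{U(n),Y(n)\}.$$
By (ii) and (10), this never exceeds $U(k)$. Moreover, $Y(k)<U(k)$, so the full block is optimal for her when she is drawn in the proposed equilibrium.

**(v) An independent publisher's deviations.** If she publishes nothing, she earns at most zero. Suppose she publishes $n\ge1$ reports, so that $K\in\{N+n-1,N+n\}$ reports are available. Either type of validator can secure her own revenue from the full block. By (9), the publisher's utility is at most the largest of
$$\begin{aligned}Z_1&=n(\rho(K)-c),\\ Z_2&=R(n)+v(n)-v(K)-cn,\\ Z_3&=R(n+k)+v(n+k)-v(K)-k\rho(K)-cn .\end{aligned}$$

If $K=N$, then $Z_1$ is her equilibrium utility, and otherwise $Z_1<0$. Since $K\ge\max\{N,M+n\}$, we have $Z_2\le Y(n)-\alpha v(N)<0$. Finally,
$$Z_3=Y(n+k)+(1-\alpha)v(N+n)-v(K)+k(c-\rho(K)).$$
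As $R$ is nondecreasing, $K\delta(K)\le\rho(K+1)$, so $v(N+n)\le v(K)+\rho(N)$. Also,
$$k(c-\rho(K))\le(sN+1)(\rho(N)-\rho(K))\le\alpha(v(K)-v(N))+\rho(N).$$
Together with (10), these give
$$Z_3\le Y(n+k)-\alpha v(N)+2\rho(N)\le-\eta N^a+2N^{a-1}<0$$
for large $N$. No deviation is profitable. ∎

### 6.3. Optimality

**Theorem 6.** Among open protocols with $R(N)/N^a\to1$, the infimum of the concentration is exactly $\alpha\,\theta^*(a,\alpha)$.

*Proof.* Theorem 5 gives the upper bound. For the lower bound, it suffices by Observation 2 to show that $\bar\theta\ge\theta^*$. By (6), $\bar\theta>0$, and we may assume $\bar\theta<1$.

Fix $x\in(0,1]$, and let $N$ run along a sequence with $\theta(N)\to\bar\theta$. Apply (5) with $n=\lceil xN\rceil$. Since $v$ is nondecreasing, we may replace $N-k+n$ by
$$n'=N-\lfloor\alpha\theta(N)N\rfloor+1+n.$$
Here $n'\ge n$ for large $N$, and $n'/N\to1-\alpha\bar\theta+x$. The right side of (5) is then at most
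$$(\bar\theta+o(1))\big(\alpha[\Psi(N)-\Psi(n)]+(1-\alpha)[\Psi(n')-\Psi(n)]\big).$$
Divide by $N^a$. The left side tends to $x^a-x$, so (8) yields $g_{\bar\theta}(x)\le0$. As this holds for every $x\in(0,1]$, Lemma 4 gives $\bar\theta\ge\theta^*$. ∎

**Corollary 1.** The constant $1/e$ in the bound $\sigma\ge\alpha/e$ cannot be replaced by any larger constant independent of $\alpha$.

*Proof.* Fix $\theta\in(1/e,1)$. By the mean value theorem in the exponent,
$$\frac{x^a-x}{1-a}\le x^a\ln\frac1x\le\frac1{ea}\qquad(0<x\le1,\ 0<a<1).$$
As $a\to1$, the function $L(u)/(1-a)=(u^a-1)/a$ tends to $u-1$ uniformly on $[0,2]$. Hence, as $a\to1$ and $\alpha\to0$,
$$\max_{0<x\le1}\frac{g_\theta(x)}{1-a}\le\frac1e-\theta+o(1)<0 .$$
For such $a$ and $\alpha$ we have $\theta>\theta^*$, and Theorem 5 gives an open protocol with concentration $\alpha\theta$. ∎

## 7. Conclusion

Once report generation is a choice, single-block reporting again trades decentralization against efficiency. Under Prrr, large validators' report shares mirror their block shares. With one large validator, this is optimal among both bribery-proof protocols and efficient open protocols. Unlimited block space reduces concentration by a factor of at most $e$, and this factor is tight.

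These results assume anonymity, dilution and pure bribe-free equilibria. Theorems 3, 4 and 6 also require one contract to serve all small costs. We do not cover contracts in which later blocks can change the payments. For a fixed $\alpha<1$, the exact optimum over all reward schedules remains open, and lies between the bounds of Theorems 4 and 5.

## Appendix A. Existence of an Equilibrium in Prrr

Under the logarithmic value function, a value is $r_{\min}$ plus an exponential variable whose mean is below $r_{\min}$. Scale this mean to $1$. Then $v(0)=0$ and $v(1)=r_{\min}>1$. For $N\ge1$, we have $\rho(N)=1/N$ and $v(N+1)-v(N)=1/(N+1)$.

Suppose the others publish all their $M$ reports and offer no bribes, while $i$ generates $n$ reports and publishes $n'\le n$. By bribery-proofness, she expects at most $v(M+n)+n/(M+n)$ when drawn, where $0/0$ means $0$.

If another validator is drawn, the prescribed block maximizes their joint revenue, and that validator can secure her own part of it. This leaves $i$ at most $n'/(M+n')\le n/(M+n)$. Her utility is therefore at most
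$$\alpha_iv(M+n)+\frac n{M+n}-cn,$$
which honest play attains. This function is concave in $n$, so it suffices to rule out changes by one report.

Let $\phi_i(N)=N(1+\alpha_i-c(N+1))$ and $\ell_i(N)=\max\{0,\lceil\phi_i(N)\rceil\}$. With $N\ge2$ reports in total, adding one is unprofitable if $n_i\ge\phi_i(N)$. Removing one is unprofitable if $n_i-1\le\phi_i(N-1)$. It thus suffices to find integers with
$$\ell_i(N)\le n_i\le\ell_i(N-1),\qquad\sum_in_i=N, \tag{11}$$
where $i$ ranges over all large validators and independent publishers.

Assume first that every $\alpha_i<1$. Let $N$ be the least positive integer with $\sum_i\ell_i(N)\le N$. It exists because all $\phi_i$ are negative for large $N$. There are infinitely many independent publishers, so $c(N+1)\ge1$, and $N\ge2$ for small $c$. Minimality gives $\sum_i\ell_i(N-1)\ge N$. For small $c$,
$$\phi_i(N)-\phi_i(N-1)=1+\alpha_i-2cN\le\alpha_i-1+2c\le0 .$$
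So every interval in (11) is non-empty, and (11) has a solution.

If $\alpha_1=1$, let the validator generate all $N=\lfloor1/c\rfloor$ reports. Then $\phi_1(N)<N$ and $\phi_1(N-1)\ge N-1$, while $\phi_i(N)<0$ for every independent publisher. ∎

## Appendix B. Proof of Lemma 4

Let $0<\theta\le1$ and $s=\alpha\theta$. We have
$$g_\theta'(x)=(a+\theta(1-a))x^{a-1}-1-(1-\alpha)\theta(1-a)(1-s+x)^{a-1}.$$
This is negative for $x\ge1$. For $x\le s$, it is at least $(a+s(1-a))x^{a-1}-1$, which is non-negative because $a+s(1-a)\ge s^{1-a}$ by the weighted AM–GM inequality. Hence the maximum of $g_\theta$ over all $x>0$ is attained in $[s,1]$.

Let $\Gamma(\theta)$ be this maximum divided by $\theta$. It is continuous on $(0,1]$. Substituting $x=\theta u$ gives
$$\Gamma(\theta)=\max_{u\ge\alpha}\Big[\theta^{a-1}u^a-u+L(\theta u)-(1-\alpha)L\big(1+\theta(u-\alpha)\big)\Big].$$
For fixed $u\ge\alpha$, the derivative of the bracket in $\theta$ is at most $(1-a)u^a\theta^{a-2}(\theta-1)$, which is negative for $\theta<1$. So $\Gamma$ is strictly decreasing.

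As $\theta\to0$, we have $g_\theta(1/2)\to2^{-a}-1/2>0$, so $\Gamma$ is positive near zero.

At $\theta=1$, consider $x\in[\alpha,1]$. The function $x^a-x+L(x)$ has derivative $x^{a-1}-1$, so it is non-positive and vanishes only at $x=1$. The term $-(1-\alpha)L(1-\alpha+x)$ is non-positive and vanishes only at $x=\alpha$. Since $\alpha<1$, we get $\Gamma(1)<0$.

Thus $\Gamma$ has exactly one zero $\theta^*\in(0,1)$, with the stated signs on either side. ∎
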